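# Structure-Based Self-Triggered Consensus with Poisson Clocks: Sharp Broadcast Rates for Fixed and Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structure-based self-triggered algorithm of Liu, Lu, Jiao and Chen, an agent of weighted in-degree $l_{ii}$ must broadcast again within time $1/l_{ii}$. We ask whether this deadline can be replaced by an average rate, and we answer the question for independent Poisson clocks with rates $r_i$. On a fixed graph with a spanning tree whose strongly connected components are detailed balanced, the rates $r_i=c\,l_{ii}$ give mean-square consensus if and only if $c>1$. No other graph has this property. On every fixed directed graph with a spanning tree, $r_i\ge 2l_{ii}$ suffices. Under any prescribed directed switching with uniform joint spanning trees, $r_i(t)\ge 4l_{ii}(t)$ suffices, provided the rates are bounded above and away from zero. In each case the convergence is exponential in mean square and also holds almost surely. For mean-square consensus, the constants $2$ and $4$ cannot be lowered.

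## I. Introduction

Consensus algorithms [2] that run on digital hardware must work with occasional messages, and many event-triggered and self-triggered rules have been designed to decide when to send them [3], [4]. In a common model, each agent holds the last value $y_j$ broadcast by each neighbour and by itself, and applies
$$\dot x_i(t)=-\sum_{j=1}^n l_{ij}\,y_j(t),\tag{1}$$
where $L=[l_{ij}]$ is the graph Laplacian. Liu, Lu, Jiao and Chen [1] showed that the broadcasts can be scheduled without looking at the states. If the graph has a spanning tree, consensus is reached whenever the intervals between the broadcasts of agent $i$ satisfy
$$\delta_i/l_{ii}\le \Delta t_i^k\le(1-\delta_i)/l_{ii}\tag{2}$$
for some $\delta_i>0$. They also treated several classes of switching topologies. An agent can enforce (2) knowing only its own weights.

The upper bound in (2) is a hard deadline. It makes each broadcast a convex combination of earlier ones, so that products of stochastic matrices can be used. An agent that gains access to its channel at random times can guarantee a rate, but not a deadline. During a long silence it keeps integrating an outdated input, and it can overshoot by an arbitrarily large amount. This raises a question: *does consensus survive if (2) holds only on average, and if not, is a fixed multiple of the in-degree a sufficient rate for networks of every size?*

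Earlier work does not settle this question. Xiao, Shi and Ren [5] analyze (1) on undirected graphs with bounded intervals, under a spectral condition. Wu et al. [6] obtain mean-square thresholds for random graphs sampled with one common period, as solutions of a matrix optimization problem. Poisson clocks are standard in gossip algorithms [7], and local step-size conditions are known for delayed gossip [8], but there the states do not drift between messages. Antunes, Hespanha and Silvestre [9], [10] characterize mean-square stability of linear impulsive systems with renewal clocks. Their tests apply to a given system and require its full model. Recently, Weber, Strachan and Ebenbauer [11] proved that sufficiently fast Poisson communication stabilizes a related gradient flow, which has one clock per link and uses each agent's current own state. They point out that their sufficient rates cannot in general be computed by the agents separately.

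We give local conditions, with sharp constants, for independent Poisson clocks of rates $r_i$. Fixed graphs are assumed to have a spanning tree, and switching graphs to have uniform joint spanning trees.

| Topology | Sufficient rates | Failure of mean-square consensus |
|---|---|---|
| Fixed, detailed balanced | $r_i>l_{ii}$ | On every graph if $r_i\le l_{ii}$ throughout a component |
| Fixed, directed | $r_i\ge2l_{ii}$ | On a long cycle if $2$ is lowered |
| Prescribed directed switching | $r_i(t)\ge4l_{ii}(t)$ | With three agents if $4$ is lowered |

In particular, "mean interval below $1/l_{ii}$" can replace (2) exactly when every strongly connected component is detailed balanced.

The proofs write the random system as its mean plus a superposition of responses to single broadcasts. For fixed graphs, this leads to a matrix of squared $H_2$ norms, as in the mean-square small gain theorem [12]. We estimate its spectral radius from the degrees alone. For switching graphs, the main step is an inequality for one response, based on a time-dependent convex function that treats positive and negative values differently.

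Section II introduces the model and the second moment formula. Section III treats fixed and then switching topologies. Section IV works out two examples, and Section V concludes. The inequality for one response is proved in the Appendix.

## II. Preliminaries

There are $n\ge2$ agents. A Laplacian $L$ has zero row sums and $l_{ij}\le0$ for $i\ne j$. Its graph has an edge from $j$ to $i$, of weight $-l_{ij}$, when $l_{ij}<0$. A *$\delta$-spanning tree* is a directed spanning tree whose weights are all at least $\delta$. A *component* is a strongly connected component. We call $L$ *detailed balanced* if there are $\zeta_i>0$ such that $\zeta_il_{ij}=\zeta_jl_{ji}$ whenever $i$ and $j$ lie in the same component. Undirected graphs and acyclic graphs are examples.

If the graph has a spanning tree, its roots form one component. There is then a unique vector $\xi$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$. It is positive on the root component and zero elsewhere. An agent with $l_{ii}=0$ in a fixed graph is called a *leader*. Its state is constant, so its clock is irrelevant, and we give it any positive rate.

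We write $\mathbf 1_j$ for the $j$th unit vector, $\rho(\cdot)$ for the spectral radius, $A_S$ for the principal submatrix on a set $S$, and $a^\pm=\max\{\pm a,0\}$. For vectors, $|\cdot|$ is the $\ell^1$ norm. The letter $C$ denotes a positive constant that may change from line to line.

Throughout, $L(t)$ and $R(t)=\operatorname{diag}(r_i(t))$ are deterministic, bounded and piecewise continuous, with $0<r_{\min}\le r_i(t)\le r_{\max}$. Agent $i$ broadcasts at the points of a Poisson process $N_i$ of intensity $r_i(t)$, and these processes are independent. With $g=x-y$, the algorithm is
$$\dot x=-L(t)y,\qquad dy_i=g_i(t^-)\,dN_i.\tag{3}$$
Unless stated otherwise, $y(0)=x(0)$.

Let $z=(x,y)$, and let $D(z)$ be the difference between the largest and smallest of its $2n$ coordinates. A broadcast does not increase $D$, and $|\dot x|\le CD(z)$. Hence $D(z(t))\le e^{C(t-s)}D(z(s))$ on every sample path, and all moments are finite.

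**Definition 1.** The algorithm *reaches mean-square consensus* if $\mathbb E(x_i(t)-x_j(t))^2\to0$ for all $i,j$ and all $x(0)$. It *reaches consensus exponentially* if there are $C,\gamma>0$ such that $\mathbb E D(z(t))^2\le Ce^{-\gamma t}D(z(0))^2$ for all $x(0)$ and $t$.

In the second case $\int_0^\infty(\mathbb E|\dot x|^2)^{1/2}dt<\infty$, so the states converge to a common limit almost surely and in mean square. For fixed $L$, the quantity $\xi^\top x$ is conserved and the limit is $\xi^\top x(0)$.

The *mean system* is
$$\dot x=-L(t)y,\qquad \dot y=R(t)(x-y).\tag{4}$$
Let $\bar z$ be its solution starting from $z(0)$. The *response* $z^{j,s}$ is its solution starting at time $s$ from $x=0$, $y=\mathbf 1_j$. All functions attached to a response are set to zero before time $s$. Put $\nu_j(t)=r_j(t)\,\mathbb E g_j(t)^2$.

**Lemma 1.** For any deterministic $z(0)$ we have $\mathbb Ez=\bar z$, and every linear functional $\ell$ satisfies
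$$\mathbb E\,\ell(z(t))^2=\ell(\bar z(t))^2+\sum_j\int_0^t\ell(z^{j,s}(t))^2\,\nu_j(s)\,ds.\tag{5}$$

*Proof.* System (3) is system (4) with $dm_j=g_j(t^-)(dN_j-r_j\,dt)$ added to the equation for $y_j$. The $m_j$ are orthogonal square-integrable martingales with $\mathbb Em_j(t)^2=\int_0^t\nu_j$. Variation of constants gives $z(t)=\bar z(t)+\sum_j\int_0^tz^{j,s}(t)\,dm_j(s)$, and (5) is the Itô isometry. ∎

Taking $\ell=g_i$ gives the Volterra equation
$$\nu=f+\mathcal N\nu,\qquad f_i=r_i\bar g_i^2,\qquad(\mathcal N\nu)_i(t)=r_i(t)\sum_j\int_0^tg_i^{j,s}(t)^2\nu_j(s)\,ds.\tag{6}$$
Its kernel is nonnegative and locally bounded, so $\nu=\sum_{k\ge0}\mathcal N^kf$.

## III. Self-Triggered Consensus with Poisson Clocks

### A. Fixed Topologies

In this subsection $L$ and $R$ are constant.

**Theorem 1.** Suppose that the graph of $L$ has a spanning tree.

(a) If $L$ is detailed balanced and $r_i>l_{ii}$ for all $i$, then (3) reaches consensus exponentially.

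(b) If $r_i\le l_{ii}$ for all agents of some component, then (3) does not reach mean-square consensus.

(c) If $L$ is not detailed balanced, there is $c_0>1$ such that mean-square consensus fails whenever $0<c\le c_0$ and $r_i=c\,l_{ii}$ for all non-leaders.

The proof uses two lemmas. Define
$$G_{ij}(t)=g_i^{j,0}(t),\qquad M_{ij}=r_i\int_0^\infty G_{ij}(t)^2dt.$$
The response $z^{j,0}$ vanishes at agents that cannot be reached from $j$. Thus $M$ is block triangular with respect to the components. If $j$ lies in the component $S$, the restriction of the response to $S$ solves (4) with $L_S$ and $R_S$.

The characteristic polynomial of (4) is $\det(s^2I+sR+RL)$, and it factors over the components. We call (4) *stable* if all its nonzero roots have negative real part.

**Lemma 2.** Suppose that the graph has a spanning tree.

(i) If (4) is stable, all responses decay exponentially. If also $\rho(M_S)<1$ for every component $S$, then (3) reaches consensus exponentially.

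(ii) Suppose that (3) reaches mean-square consensus, and let $S$ be a component other than a leader. Then $z^{j,0}$ decays exponentially for each $j\in S$, and $\rho(M_S)<1$.

*Proof.* (i) The kernel of the matrix of (4) is spanned by $(\mathbf 1,\mathbf 1)$, which is not orthogonal to the left null vector $(\xi,0)$. Zero is therefore a simple eigenvalue. Every solution tends exponentially to $\xi^\top x(0)\,(\mathbf 1,\mathbf 1)$, and for a response this limit is zero.

For small $\gamma>0$, the matrix $M^\gamma$ with entries $r_i\int_0^\infty e^{\gamma t}G_{ij}^2\,dt$ still has spectral radius below one. By (6), for every $T$,
$$\int_0^Te^{\gamma t}\nu\,dt\le(I-M^\gamma)^{-1}\int_0^\infty e^{\gamma t}f\,dt\le CD(z(0))^2\,\mathbf 1 .$$
Applying (5) to differences of coordinates gives the claim.

(ii) The rows of $L$ indexed by $S$ are nonzero. Choose $x(0)$ with $(Lx(0))_j\ne0$ for all $j\in S$, and subtract a constant so that $\xi^\top x(0)=0$. Then $\mathbb Ex_i^2\to0$. Since $\frac d{dt}\mathbb Ey_i^2=r_i(\mathbb Ex_i^2-\mathbb Ey_i^2)$, we get $\mathbb Ezz^\top\to0$. This matrix solves a linear equation with constant coefficients, so it decays exponentially, and $J=\int_0^\infty\nu\,dt$ is finite.

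For $j\in S$ we have $\dot{\bar g}_j(0)\ne0$. Hence $\nu_j\ge f_j$ is bounded away from zero on some interval $[t_1,t_2]$. By (5), $\int_{t_1}^{t_2}|z^{j,0}(t-s)|^2ds\to0$. As $z^{j,0}$ also solves a linear equation with constant coefficients, it decays exponentially.

Finally, (6) gives $J_S\ge\int_0^\infty f_S\,dt+M_SJ_S$, and the first term is strictly positive. Multiplying by a nonnegative left Perron vector of $M_S$ gives $\rho(M_S)<1$. ∎

**Lemma 3.** Let $A$ be a real square matrix and $R$ a positive diagonal matrix. Let
$$\dot Y=RG,\qquad\dot G=-AY-RG,\qquad Y(0)=I,\quad G(0)=-I.$$
If $A$ is symmetric, so is $G(t)$. For any $A$, if $Y$ and $G$ decay exponentially, then
$$2\int_0^\infty GR^2G\,dt=A+R.\tag{7}$$

*Proof.* Put $Q(s)=s^2R^{-1}+sI+A$. The Laplace transforms of $Y$ and $G$ are $sQ^{-1}R^{-1}$ and $s^2R^{-1}Q^{-1}R^{-1}-R^{-1}$. Hence the solution $(\tilde Y,\tilde G)$ for $A^\top$ satisfies $\tilde G^\top=G$ and $\tilde Y^\top=R^{-1}YR$. This proves the first claim. Direct differentiation gives
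$$\frac d{dt}\big(\tilde Y^\top AY+\tilde G^\top RG\big)=-2\tilde G^\top R^2G,$$
and integration gives (7). ∎

With $A=L_S$ and $R=R_S$, the matrix $G$ of Lemma 3 is the block $G_S$ defined above.

*Proof of Theorem 1.* (a) Fix a component $S$. Conjugation by $\operatorname{diag}(\sqrt{\zeta_i})$ turns $L_S$ into a symmetric matrix $A$ with the same diagonal. Gershgorin's theorem, applied to $L_S$, shows that $A$ is positive semidefinite. The conjugation preserves the characteristic roots and changes $M_S$ by a diagonal similarity, so we may work with $A$.

Each characteristic root satisfies
$$s^2\,v^*R_S^{-1}v+s\,v^*v+v^*Av=0$$
for some $v\ne0$. Thus $s=0$ or $\operatorname{Re}s<0$, and (4) is stable. Since $G$ is now symmetric, the diagonal of (7) reads
$$\sum_{i\in S}r_iM_{ij}=\tfrac12(l_{jj}+r_j)<r_j .$$
Hence $\rho(M_S)<1$, and Lemma 2(i) applies.

(b) Suppose that mean-square consensus holds, and let $S$ be a component other than a leader. For $i\ne j$ we have $\dot G_{ij}(0)=-l_{ij}$, so $M_S$ is irreducible. Let $b>0$ be its right Perron vector, and put $\zeta_i=r_i^2/b_i$. With all sums taken over $S$,
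$$\sum_{i,j}b_ib_j\zeta_i^2\int_0^\infty G_{ij}^2\,dt=\rho(M_S)\sum_ir_i^3 .$$
By Lemma 2(ii) we may use (7), which gives
$$\sum_{i,j}b_ib_j\zeta_i\zeta_j\int_0^\infty G_{ij}G_{ji}\,dt=\frac12\sum_jr_j^2(l_{jj}+r_j).$$
Since $\rho(M_S)<1$, these identities imply
$$\sum_{i,j}b_ib_j\int_0^\infty(\zeta_iG_{ij}-\zeta_jG_{ji})^2dt<\sum_jr_j^2(r_j-l_{jj}).\tag{8}$$
The right side must be positive. This proves (b), because a component with $0<r_i\le l_{ii}$ is not a leader.

(c) Suppose that no such $c_0$ exists. By (b), mean-square consensus then holds along a sequence $c\downarrow1$. Fix a component $S$ with at least two agents.

The functions $G_{ij}$ depend continuously on $c$, uniformly on $[0,1]$. So there is $m_0>0$ such that $M_{ij}\ge m_0$ on every edge of $S$, along the whole sequence. On these edges $m_0b_j\le b_i$. Normalize $\max_ib_i=1$. By strong connectivity, $b$ has a strictly positive limit along a subsequence.

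The right side of (8) tends to zero. In the limit we obtain $\zeta_iG_{ij}=\zeta_jG_{ji}$ on $[0,1]$, with all $\zeta_i>0$. Differentiating at zero gives $\zeta_il_{ij}=\zeta_jl_{ji}$. Since $S$ was arbitrary, $L$ is detailed balanced, a contradiction. ∎

**Remark 1.** For symmetric $L$, the mean system is stable at all rates, so the threshold comes entirely from fluctuations. It is visible in the energy $H=y^\top Ly+g^\top Rg$, which satisfies
$$\frac d{dt}\mathbb EH=-\sum_ir_i(r_i-l_{ii})\,\mathbb Eg_i^2$$
along (3). When $r_i=l_{ii}$ for all $i$, the expected energy is conserved.

By Theorem 1(c), other directed graphs need more broadcasts. The next theorem shows that a factor of two always suffices.

**Theorem 2.** If the graph of $L$ has a spanning tree and $r_i\ge2l_{ii}$ for all $i$, then (3) reaches consensus exponentially. For each $c\in(0,2)$, mean-square consensus fails on every sufficiently long directed cycle with unit weights and $r_i=c$.

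*Proof.* Put $d_i=r_i/2$ and $P=I-2R^{-1}L$, which is a stochastic matrix. A characteristic root $s$ has a vector $v\ne0$ with
$$\chi(s/r_i)\,v_i=(Pv)_i,\qquad\chi(a)=1+2a+2a^2 .$$
We have $|\chi(\mathrm i\omega)|^2=1+4\omega^4$. The zeros of $\chi$ have real part $-1/2$, so $|\chi(a)|$ increases strictly with $\operatorname{Re}a\ge0$. Thus $|\chi(a)|>1$ when $\operatorname{Re}a\ge0$ and $a\ne0$. Considering a coordinate of $v$ of largest modulus shows that (4) is stable.

Fix a component $S$ and $j\in S$. For the response $z^{j,0}$, put $u(t)=\int_0^ty$. Then $x=-Lu$, that is, $(Pu)_i=u_i+x_i/d_i$. Using $\dot y_i=2d_ig_i$, we find
$$(Pu)_i^2-u_i^2=\frac{g_i^2}{d_i^2}+\frac d{dt}\Big(\frac{u_i^2}{d_i}+\frac{u_iy_i}{d_i^2}+\frac{y_i^2}{2d_i^3}\Big).\tag{9}$$
Let $\pi>0$ be a left Perron vector of $P_S$, with eigenvalue $\lambda\le1$. For $i\in S$ we have $(Pu)_i=(P_Su_S)_i$, so convexity gives $\sum_S\pi_i(Pu)_i^2\le\lambda\sum_S\pi_iu_i^2$. Multiply (9) by $\pi_i$, sum and integrate. With $\beta_i=\pi_i/(2d_i^3)$, the result is
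$$\sum_{i\in S}\beta_iM_{ij}\le\beta_j-\sum_{i\in S}\frac{\pi_iu_i(\infty)^2}{d_i}-\int_0^\infty(1-\lambda)\sum_{i\in S}\pi_iu_i^2\,dt .$$

The right side is strictly less than $\beta_j$. Indeed, if $S$ is not the root component, then $\lambda<1$ and $u_j\not\equiv0$. If $S$ is the root component, then $\xi^\top(u+R^{-1}y)$ has derivative $\xi^\top x=0$, so $\xi^\top u(\infty)=\xi_j/r_j>0$. Hence $\rho(M_S)<1$, and Lemma 2(i) applies.

The Laplacian of the cycle has the eigenvalue $\theta=1-e^{\mathrm i\phi}$, where $\phi=2\pi/n$. The corresponding mode of (4) has characteristic polynomial $s^2+cs+c\theta$. For large $n$, one root is near $-c$, and the other is $s=-\theta-\theta^2/c+O(\phi^3)$. The latter satisfies
$$\operatorname{Re}s=\Big(\frac1c-\frac12\Big)\phi^2+O(\phi^3)>0 .$$
When $x(0)=y(0)$ is the eigenvector, both roots occur in $\bar x$. For its real or its imaginary part, the disagreement of $\mathbb Ex(t)$ is therefore unbounded. ∎

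### B. Switching Topologies

We now let the weights and the rates vary in time. No balance condition, common root or dwell time is required.

**Assumption 1.** There are $T_0,\delta>0$ such that the graph of $\int_t^{t+T_0}L(s)\,ds$ has a $\delta$-spanning tree for every $t\ge0$.

**Theorem 3.** Let $L(t)$ and $R(t)$ be deterministic and bounded as in Section II.

(a) If $r_i(t)\ge4l_{ii}(t)$ for all $i$ and $t$, there are stochastic matrices $\Pi(t)$ such that, for every $x(0)$,
$$\mathbb Ey_i(t)=\sum_j\Pi_{ij}(t)\,x_j(0),\qquad\mathbb Ey_i(t)^2\le\sum_j\Pi_{ij}(t)\,x_j(0)^2.\tag{10}$$

(b) If Assumption 1 holds as well, then (3) reaches consensus exponentially.

(c) For each $c\in(0,4)$, there is a periodic network of three agents that satisfies Assumption 1, has $l_{ii}(t)\in\{0,1\}$ and $r_i=c$, and does not reach mean-square consensus.

**Remark 2.** Inequality (10) would be immediate if every broadcast were a convex combination of the initial states. It holds here although broadcasts can leave their convex hull. In particular, if the initial states lie in $[a,b]$, then $\operatorname{Var}y_i(t)\le(b-a)^2/4$, whatever the time, the number of agents and the prescribed switching signal.

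To prepare for (a) and (b), assume $r_i\ge4l_{ii}$ and put
$$\kappa_i=r_i/2,\qquad P=I-4R^{-1}L,\qquad w=2x-y .$$
Then $P(t)$ is stochastic, $w-y=2g$, and (4) becomes
$$\dot y_i=\kappa_i(w_i-y_i),\qquad\dot w_i=\kappa_i\big((Py)_i-w_i\big).\tag{11}$$
This is an ordinary consensus system on $2n$ vertices. Its contraction is standard [13], and we recall the argument.

**Lemma 4.** Under Assumption 1, there are $C,\gamma>0$ such that every solution of (11) satisfies $D(z(t))\le Ce^{-\gamma(t-s)}D(z(s))$ for $t\ge s$.

*Proof.* The edge from $w_i$ to $y_i$ has weight $\kappa_i$. For $j\ne i$, the edge from $y_j$ to $w_i$ has weight $-2l_{ij}$. Let $B(t)$ be the weight matrix. The transition matrix over a window of length $T_0$ is stochastic and is entrywise at least $e^{-r_{\max}T_0/2}(I+\int B)$. Its diagonal entries, and its entries along some spanning tree, are thus at least a fixed $\delta'>0$.

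Among $4n^2$ consecutive windows, some vertex is a root at least $2n$ times. The set of vertices it influences never shrinks, and it grows in each of those windows until it contains every vertex. The product of the transition matrices therefore has a column bounded below by $(\delta')^{4n^2}$. It contracts the range of $(y,w)$ by a fixed factor, and this range is equivalent to $D(z)$. ∎

To control the fluctuations, define
$$\mu_i(t,s)=\exp\Big(-\int_s^t\kappa_i\Big),\qquad(\mathcal K_i\varphi)(t)=\int_0^t\mu_i(t,s)\kappa_i(s)\varphi(s)\,ds .$$
Let $\omega_i=(1+\sigma_i)e^{-\sigma_i}$, where $\sigma_i(t)=\int_0^t\kappa_i$. When $y(0)=x(0)$, system (11) gives
$$\bar y_i=\mathcal K_i^2(P\bar y)_i+\omega_i\,x_i(0).\tag{12}$$
The following lemma is the main estimate. It is proved in the Appendix.

**Lemma 5.** If $y(0)=x(0)$, the functions $\bar\psi_i=\frac12\bar y_i^2$ satisfy
$$\bar\psi_i+4\mathcal K_i(\bar g_i^2)\le\mathcal K_i^2(P\bar\psi)_i+\tfrac12\omega_i\,x_i(0)^2.\tag{13}$$
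For a response $z^{j,s}$ and $t\ge s$, put $\mu(t)=\mu_j(t,s)$ and
$$\Psi_t(a)=\tfrac12a^2+\tfrac12(a^+)^2+\mu(t)\,a^-,\qquad\psi_i^{j,s}(t)=\Psi_t\big(y_i^{j,s}(t)\big).$$
Then, with superscripts omitted and $\delta_{ij}$ the Kronecker symbol,
$$\psi_i+4\mathcal K_i(g_i^2)\le\mathcal K_i^2(P\psi)_i+\delta_{ij}\Big(2\mu-\frac{\mu^2}{100}\Big).\tag{14}$$

*Proof of Theorem 3.* (a) The transition matrices of (11) are stochastic and $w(0)=y(0)=x(0)$. This gives $\Pi(t)$ and the first formula in (10). Define
$$V_i(t)=\bar\psi_i(t)+\sum_j\int_0^t\psi_i^{j,s}(t)\,\nu_j(s)\,ds .$$
By (5), $V_i\ge\frac12\mathbb Ey_i^2$. Integrate (14) against $\nu_j(s)\,ds$, sum over $j$, and add (13). By (5), the terms containing $g_i^2$ add up to
$$4\mathcal K_i(\mathbb Eg_i^2)(t)=2\int_0^t\mu_i(t,s)\,\nu_i(s)\,ds .$$
This cancels the contribution of $2\mu$ exactly, and we obtain
$$V_i\le\mathcal K_i^2(PV)_i+\tfrac12\omega_i\,x_i(0)^2 .$$
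By (12), the functions $\frac12\sum_j\Pi_{ij}(t)x_j(0)^2$ satisfy the same relation with equality. Comparison for Volterra equations with nonnegative kernels proves (10).

(b) We allow any deterministic $z(0)$ and write $D_0=D(z(0))$. All constants below depend only on $n$, $r_{\min}$, $r_{\max}$, $T_0$ and $\delta$.

*Step 1: a weighted contraction.* We use weights that run backward in time, in the spirit of absolute probability sequences [14]. Fix $T\ge4$. On $[0,3T]$, solve
$$-\dot q_i=\alpha_i-\kappa_iq_i,\qquad-\dot p_i=\kappa_i(q_i-p_i),\qquad\alpha_i=1+\sum_k\kappa_kp_kP_{ki},$$
with $p(3T)=q(3T)=0$. The solution is nonnegative, and $\sum_i(p_i+q_i)=n(3T-t)$. Hence $1\le\alpha_i\le CT$ and $q_i\le3nT$. Also
$$q_i(s)=\int_s^{3T}\alpha_i(t)\mu_i(t,s)\,dt,$$
so $q_i\ge1/C$ on $[0,2T]$.

By Fubini's theorem, $\int\alpha_i\mathcal K_i\varphi=\int\kappa_iq_i\varphi$ and $\int\alpha_i\mathcal K_i^2\varphi=\int\kappa_ip_i\varphi$, with all integrals over $[0,3T]$. Multiply (14) by $\alpha_i$, integrate, and sum over $i$. The terms containing $\psi$ give $\sum_i\int\alpha_i\psi_i$ on the left and $\sum_i\int(\alpha_i-1)\psi_i$ on the right. Since $\psi\ge0$,
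$$\sum_i\int_s^{3T}q_ir_i\,(g_i^{j,s})^2dt\le q_j(s)-\frac{m_j(s)}{200},\qquad m_j(s)=\int_s^{3T}\alpha_j\mu^2dt.\tag{15}$$

We claim that $q_j(s)\le C\sqrt T\,m_j(s)$. In the integral for $q_j(s)$, the times with $\mu\ge T^{-1/2}$ contribute at most $\sqrt T\,m_j(s)$. The remaining times contribute at most $CT\cdot T^{-1/2}$. If there are any such times, then $\mu$ falls from $1$ to $1/2$ within $[s,3T]$. This takes time at least $2\ln2/r_{\max}$, so $m_j(s)\ge1/C$. The claim follows.

By (15), there is $c_1>0$ such that $\mathcal N$ contracts the norm $\sum_i\int_0^{3T}q_i|\varphi_i|$ by the factor $e^{-c_1/\sqrt T}$. Lemma 4 gives $|f(t)|\le Ce^{-2\gamma t}D_0^2$. Therefore
$$\int_0^{2T}|\mathcal N^kf|\,dt\le CTe^{-c_1k/\sqrt T}D_0^2,\qquad\int_0^{2T}|\nu|\,dt\le CT^{3/2}D_0^2.\tag{16}$$

*Step 2: decay.* By Lemma 4, the kernel of $\mathcal N$ is at most $Ce^{-2\gamma(t-s)}$. So there is a constant $\Lambda>1$ with
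$$\int_0^\infty e^{\gamma t}|\mathcal N^kf|\,dt\le C\Lambda^kD_0^2 .$$
In the series $\nu=\sum_k\mathcal N^kf$, use this bound for $k\le\gamma T/(2\ln\Lambda)$ and use (16) for larger $k$. For some $c_2>0$ we get
$$\int_T^{2T}|\nu|\,dt\le C\big(e^{-\gamma T/2}+T^{3/2}e^{-c_2\sqrt T}\big)D_0^2 .$$
Now (5) and Lemma 4 give
$$\mathbb ED(z(2T))^2\le C\Big(e^{-4\gamma T}D_0^2+e^{-2\gamma T}\int_0^T|\nu|\,dt+\int_T^{2T}|\nu|\,dt\Big).$$
For a sufficiently large fixed $T$, the right side is at most $D_0^2/2$. The same estimate holds from every starting time and state. The Markov property, together with the pathwise growth bound of Section II, yields exponential consensus.

(c) Say that agent $i$ *follows* agent $j$ when the only edge goes from $j$ to $i$ and has weight one. Suppose that $\bar x=\bar y$ at the start of such a phase. The other agents then keep their mean values, and $a=\bar y_i-\bar y_j$ solves $\ddot a+c\dot a+ca=0$ with zero initial velocity. After the time $\tau=\pi/\sqrt{c-c^2/4}$, we again have $\bar x=\bar y$, and $a$ has been multiplied by $-\beta$, where $\beta=e^{-c\tau/2}\in(0,1)$.

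Fix an integer $k\ge1$ and repeat the following phases:

1. Agent 3 follows agent 1 for time $2k\tau$.
2. Agent 3 follows agent 2 for time $\tau$.
3. Agent 2 follows agent 3 for time $2k\tau$.

Assumption 1 holds, with root 1. Take $x_1(0)=0$. As $k\to\infty$, the linear map that one period induces on $(\bar x_2,\bar x_3)$ tends to $(a,b)\mapsto(1+\beta)(a,a)$. For large $k$ its spectral radius exceeds one, so the mean disagreement is unbounded for some initial state. ∎

## IV. Examples

Both examples can be computed exactly.

*Two symmetric agents.* Take unit weights and rates $r_1=r_2=r$. By Theorem 1, mean-square consensus holds if and only if $r>1$. Rule (2) also requires more than one broadcast per unit time. Suppose instead that the agents share a single Poisson clock. An interval of length $\Delta$ multiplies their difference by $1-2\Delta$, and
$$\mathbb E(1-2\Delta)^2=1-\frac4r+\frac8{r^2}.$$
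The second moment at the update times then decays only if $r>2$. Independent clocks thus halve the required rate.

*A leader and one follower.* Let the leader have state $0$. Let the follower start at $1$, with unit weight and rate $4$. Its next broadcast is $1-\Delta$ with $\Delta$ exponentially distributed, so that value has no lower bound. Solving the moment equations gives
$$\mathbb Ey(t)=(1+2t)e^{-2t},\qquad\mathbb Ey(t)^2=e^{-2t}+\frac2{\sqrt3}e^{-3t}\sin(\sqrt3\,t).$$
Hence $\mathbb Ey(t)^2\le\mathbb Ey(t)$ for all $t$, as (10) requires.

## V. Conclusion

With independent Poisson clocks, the structure-based algorithm needs no deadline, and each agent can still choose its rate from its own in-degree. Under the spanning tree assumptions above, the sharp multiples of the in-degree are $1$ for detailed balanced graphs, $2$ for the class of fixed directed graphs, and $4$ for prescribed directed switching. The first must be exceeded strictly, while equality is allowed in the other two.

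Two restrictions remain. The negative results concern mean-square consensus, and almost sure consensus may persist at lower rates. Also, the switching signal may not depend on the clocks. The models of [1] in which an agent changes its weights at its own broadcasts are therefore not covered by Theorem 3.

## Appendix: Analysis of a Single Response

### A. A Quadratic Inequality

If time is measured by $\int\kappa_i\,dt$, the equations (11) for agent $i$ become
$$\dot y=w-y,\qquad\dot w=v-w,\tag{17}$$
with input $v=(Py)_i$. The operator $\mathcal K_i$ becomes convolution with $e^{-t}$, which we denote by $\mathcal K$. Its square is convolution with $te^{-t}$, a nonnegative kernel of mass at most one on $[0,t]$. Write $h=w-y=2g$.

**Lemma 6.** Every solution of (17) satisfies
$$\tfrac12y^2+\mathcal K(h^2)\le\tfrac12\mathcal K^2(v^2)+\tfrac12e^{-t}\Big(y(0)^2+t\big(w(0)^2+h(0)^2\big)\Big).$$

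*Proof.* Put $A=w^2+h^2$. Differentiation gives
$$\Big(\frac d{dt}+1\Big)y^2=A-2h^2,\qquad\Big(\frac d{dt}+1\Big)A=v^2-(v-w-h)^2\le v^2 .$$
Integrate the second relation and substitute the result into the integrated first one. ∎

### B. Proof of Lemma 5

Inequality (13) follows from Lemma 6 and the convexity of the square.

Now fix a response $z^{j,s}$ and put $v_i=(Py)_i$. Since $\Psi_t$ is convex, $\Psi_t(v_i)\le(P\psi)_i$. It therefore suffices to prove (14) with $(P\psi)_i$ replaced by the function $t\mapsto\Psi_t(v_i(t))$.

*Step 1: the agents $i\ne j$.* These agents start from zero, so $y_i=\mathcal K_i^2v_i$. Lemma 6 gives
$$\tfrac12y_i^2+4\mathcal K_i(g_i^2)\le\tfrac12\mathcal K_i^2(v_i^2).$$
The remainder $\Phi_t(a)=\Psi_t(a)-a^2/2$ is convex in $a$, vanishes at $a=0$, and is nonincreasing in $t$. Jensen's inequality thus gives $\Phi_t(y_i(t))\le\mathcal K_i^2[\Phi_\cdot(v_i(\cdot))](t)$. Adding the two inequalities proves (14) for $i\ne j$.

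*Step 2: a lower bound on the input of agent $j$.* Let $\sigma=\int_s^t\kappa_j$. We show that
$$v_j\ge0\quad\text{for }\sigma\le1,\qquad v_j\ge-\frac1{2e}\quad\text{for }\sigma\ge1.\tag{18}$$
Agent $j$ starts from $(y_j,w_j)=(1,-1)$. With zero input it would follow
$$y^0=(1-\sigma)e^{-\sigma},\qquad w^0=-e^{-\sigma}.$$
Subtract these functions from its two coordinates. What remains solves (11) from zero initial data, with the forcing $\kappa_iP_{ij}y^0$ added to each equation for $w_i$. The system is cooperative, and the forcing is nonnegative for $\sigma\le1$. On that interval, therefore, $y\ge0$, $w_i\ge0$ for $i\ne j$, and $w_j\ge-e^{-\sigma}$.

For $\sigma\ge1$, define
$$\underline w_j=-\frac{1+e^{-2(\sigma-1)}}{2e},$$
and set all the other $2n-1$ coordinates equal to
$$\underline y=-\frac{1-e^{-2(\sigma-1)}}{2e}.$$
These functions satisfy the two equations of agent $j$ exactly. In every other equation of (11), the right side is zero and the derivative is negative. So they form a subsolution, which lies below the response at $\sigma=1$. By comparison, $y_i\ge\underline y\ge-1/(2e)$ for all $i$. This proves (18).

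*Step 3: reduction to a scalar inequality.* We now drop the index $j$ and write $t$ for $\sigma$, so that $\mu=e^{-t}$. With $\tilde y=\mathcal K^2v$,
$$y=(1-t)\mu+\tilde y,\qquad h=(t-2)\mu+\dot{\tilde y}.$$
Expanding $h^2$ and integrating the cross term by parts gives
$$\mathcal K(h^2)=2\mu-\mu^2\big(1+(t-1)^2\big)+2\mu\Big((t-2)\tilde y-\int_0^t\tilde y\Big)+\mathcal K(\dot{\tilde y}^2).$$
Add $y^2/2$, and apply Lemma 6 to $\tilde y$, which has zero initial data:
$$\tfrac12y^2+\mathcal K(h^2)\le\tfrac12\mathcal K^2(v^2)+2\mu-\mu^2\Big(1+\frac{(t-1)^2}2\Big)+(t-3)\mu\tilde y-2\mu\int_0^t\tilde y.\tag{19}$$

Put $U=\mathcal K^2v^+$ and $W=\mathcal K^2v^-$, so that $\tilde y=U-W$. We have
$$\int_0^t\tilde y=\int_0^t\big(1-(1+\tau)e^{-\tau}\big)\,v(t-\tau)\,d\tau .$$
Moreover, $0\le2(1-(1+\tau)e^{-\tau})\le\tau(1-e^{-\tau})$, where the upper bound is equivalent to $\tanh(\tau/2)\le\tau/2$. Hence
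$$-2\mu\int_0^t\tilde y\le\mu\int_0^t\tau(1-e^{-\tau})\,v^-(t-\tau)\,d\tau=\mathcal K^2(\mu v^-)-\mu W .$$
Jensen's inequality also gives $U^2\le\mathcal K^2((v^+)^2)$. Adding $\frac12(y^+)^2+\mu y^-$ to (19), we obtain
$$\Psi_t(y)+\mathcal K(h^2)\le\mathcal K^2[\Psi_\cdot(v(\cdot))]+2\mu+\Theta,$$
where
$$\Theta=-\mu^2\Big(1+\frac{(t-1)^2}2\Big)+(t-3)\mu(U-W)-\mu W-\frac{U^2}2+\frac{(y^+)^2}2+\mu y^- .$$
It remains to show that $\Theta\le-\mu^2/100$.

*Step 4: the scalar inequality.* If $t\le1$, then $W=0$ by (18), and $y=(1-t)\mu+U\ge0$. Substitution gives $\Theta=-\mu^2-2\mu U\le-\mu^2$.

Let $a=t-1\ge0$. Then $y^+\le(U-a\mu)^+$ and $y^-\le a\mu+W$, so
$$\Theta\le-\mu^2\Big(1-a+\frac{a^2}2\Big)+(2-a)\mu W+\Big[(a-2)\mu U-\frac{U^2}2+\frac{((U-a\mu)^+)^2}2\Big].\tag{20}$$

Suppose that $a\ge2$. Since $((U-a\mu)^+)^2\le(U-(a-2)\mu)^2$, the bracket is at most $(a-2)^2\mu^2/2$. The term containing $W$ is nonpositive. Thus $\Theta\le-(a-1)\mu^2\le-\mu^2$.

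Suppose that $0\le a\le2$. The bracket is now nonpositive, and (18) gives
$$W\le\frac1{2e}\int_0^a\tau e^{-\tau}d\tau=\frac\mu2\,(e^a-1-a).$$
Inserting this into (20) yields
$$\Theta\le\frac{\mu^2}2\big(F(a)-4\big),\qquad F(a)=(2-a)e^a+a .$$
The function $F$ is concave on $[0,2]$. Its maximum is attained at $a=1+b$, where $be^{1+b}=1$, and equals $b+1/b$. Since $0.27e^{1.27}<1<e^2$, we have $0.27<b<1$. Hence $F\le0.27+1/0.27<3.98$, and $\Theta\le-\mu^2/100$. ∎
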